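# Time-independent Generalization Bounds for SGLD with Polynomial Dependence on Dimension and Temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

We bound the expected generalization error of the last iterate of stochastic gradient Langevin dynamics (SGLD) on smooth dissipative losses. In dimension $d$ and at inverse temperature $\beta\ge1$, the bound has order $(d+\beta)^{O(D+1)}/n$, uniformly over the number of iterations, the batch size and all learning rates below a fixed threshold. The parameter $D$ measures the total negative curvature of the loss. It never exceeds $2d$, and it does not grow with $d$ for regularized non-convex linear, multi-index and nearly linear models. For Lipschitz losses with weight decay, the explicit dependence on $d$ is polylogarithmic. Earlier time-independent bounds with rate $1/n$ pay for the mixing time, which can be exponential even when $D$ is bounded. Ours pay only for its logarithm, and they also hold in a regime where SGLD is not uniformly stable.

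## 1 Introduction

A basic question about a stochastic optimizer is whether it continues to generalize when it is run for a very long time. For SGLD [1] on non-convex losses, the first stability and information-theoretic bounds grew with the number of iterations [2, 3, 4]. Farghly and Rebeschini [5] removed this growth under dissipativity and smoothness. For sample size $n$, learning rate $\eta$ and batch size $k\le n/2$, their Theorem 4.1 gives a bound of order $k/(n\sqrt\eta)+\sqrt\eta$, with a constant that is exponential in $d$ and $\beta$.

Later work improved the rate. Futami and Fujisawa [6] obtained $O(n^{-1/2})$ with no blow-up as $\eta\to0$. Dadi and Cevher [7] derived time-independent divergence bounds from isoperimetry. The closest result to ours is that of Zhu et al. [8], who obtained $O(1/n)$ for Lipschitz surrogate losses under a two-point form of dissipativity. Each of these arguments uses a contraction rate or a functional inequality, as does the $O(1/n)$ bound of Li et al. [9] for the Langevin diffusion. Such constants reflect the time needed to travel between local minima, which is $e^{\Omega(\beta)}$ already for a double well.

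Mixing can be avoided at the price of a slower rate. Suzuki [10] obtained $O(\sqrt{\log n/n})$ by uniform convergence. Harel et al. [11] obtained a dimension-free bound of order $\sqrt{\beta/n}$ for the diffusion, using its Gibbs stationary law. The discrete algorithm is in general not reversible and has no explicit stationary law.

### 1.1 Our contributions

We prove the rate $1/n$ for the discrete algorithm and for the training loss itself. The bound is polynomial in both $d$ and $\beta$, with a degree governed by the *non-convex dimension* $D$ of Section 2.3. Since every smooth loss has $D\le2d$, no loss covered by [5] is excluded. For Lipschitz losses with weight decay, $d$ enters only through a logarithm. With $d$ in place of $D$, smoothness can be dropped altogether.

| Paper | Setting | Rate | Constant |
|---|---|---|---|
| [5] | dissipative, smooth | $k/(n\sqrt\eta)+\sqrt\eta$ | exponential in $d,\beta$ |
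| [6] | dissipative, smooth | $n^{-1/2}$ | via a log-Sobolev constant |
| [8] | dissipative, smooth, surrogate loss | $1/n$ | via an ergodicity rate |
| [11] | diffusion, bounded test loss | $n^{-1/2}$ | $\sqrt\beta$ |
| **Theorem 3.1** | Lipschitz, smooth, weight decay | $1/n$ | $(1+\beta)^{O(D+1)}\,\mathrm{polylog}(d)$ |
| **Theorem 4.1** | dissipative, smooth | $1/n$ | $(d+\beta)^{O(D+1)}$ |
| **Theorem 4.2** | dissipative, non-smooth | $1/n$ | $(d+\beta)^{O(d)}$ |

*Table 1: Time-independent bounds, for $\beta\ge1$ and with the other parameters fixed.*

The proof has two main parts. First, we show that after a short time SGLD retains only $O((D+1)\log(d+\beta))$ nats about its starting point, although it may be far from mixed. Second, we show that for a chain with so little memory, the effects of deleting each of the $n$ examples have a bounded *sum*, up to logarithms of the time horizon. A single deletion may still have a large effect.

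## 2 Background and notation

### 2.1 Stability and generalization

Let $f:\mathbb R^d\times\mathcal Z\to\mathbb R$ be a measurable loss. Let $S=(z_1,\dots,z_n)$ and $z'$ be i.i.d. data, with $f(0,z')$ integrable. For an output $x$ computed from $S$, put
$$\operatorname{gen}(x)=\mathbb E_{z'}f(x,z')-\frac1n\sum_{i=1}^nf(x,z_i).$$
The uniform stability $\varepsilon_{stab}$ is the supremum of $\mathbb E[f(x,z)-f(\hat x,z)]$ over $z$ and over outputs $x,\hat x$ from data sets that differ in one entry. It satisfies $|\mathbb E\operatorname{gen}|\le\varepsilon_{stab}$ [12, Theorem 2.2].

We also use a leave-one-out identity in the spirit of [13]. Let $\phi_i=f(\cdot,z')-f(\cdot,z_i)$. If $x^{(i)}$ is independent of $(z_i,z')$, then $\mathbb E\phi_i(x^{(i)})=0$, so
$$\mathbb E\operatorname{gen}(x)=\frac1n\sum_{i=1}^n\mathbb E\big[\phi_i(x)-\phi_i(x^{(i)})\big].\tag{1}$$

### 2.2 Stochastic gradient Langevin dynamics

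Given a measurable field $g(x,z)$, usually $\nabla f(x,z)$, the algorithm is
$$x_{t+1}=x_t-\frac\eta k\sum_{i\in B_{t+1}}g(x_t,z_i)+\sqrt{2\eta/\beta}\,\xi_{t+1},\qquad x_0\sim\mu_0 .$$
The $B_t$ are uniform $k$-subsets of $[n]$ and the $\xi_t$ are standard Gaussian. These variables, $x_0$ and the data are all independent. Each setting below satisfies
$$\begin{gathered}\langle g(x,z),x\rangle\ge m\|x\|^2-b,\qquad\|g(x,z)\|\le M\big(\|x\|+\sqrt{b/m}\big),\\|f(x,z)-f(0,z)|\le M\|x\|\big(\|x\|+\sqrt{b/m}\big),\end{gathered}\tag{2}$$
with $0<m\le M$ and $b\ge0$. **Throughout, $0<\eta\le m/(25M^2)$.** This is stricter than the condition stated in [5], but some restriction involving $M$ is needed, since the iterates diverge on $M\|x\|^2/2$ when $\eta>2/M$.

The letter $C$ denotes universal constants, which may change between occurrences. We write
$$\Gamma=\frac{3M}m(d+\beta b),\qquad\Gamma_0=\frac{3M}m(1+\beta b),\qquad\sigma_p=\mathbb E\|x_0\|^p .$$

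For a signed kernel $H$, we write $|H|$ for its total variation kernel and $\|H\|$ for its operator norm on bounded functions. The $L^p$ norm of a random variable is $\|\cdot\|_p$. Finally,
$$V(x)=1+\|x\|^2,\qquad[u]=\sup_{x,y}\frac{|u(x)-u(y)|}{V(x)+V(y)}.$$

### 2.3 The non-convex dimension

**Definition 2.1.** The field $g$ has *non-convex dimension at most $D$* if there are $\alpha\in[m,M]$ and measurable symmetric matrices $A(y,z)$, with $0\preceq A\preceq2MI$ and $\operatorname{tr}A\le\alpha D$, such that for all $x,y,z$,
$$\langle g(x,z)-g(y,z),x-y\rangle\ge\alpha\|x-y\|^2-\langle x-y,A(y,z)(x-y)\rangle .$$

The non-convex directions may vary with the example and the position, and together they may span $\mathbb R^d$. Every $M$-Lipschitz field has $D\le2d$: take $\alpha=M$ and $A=2MI$.

## 3 The Lipschitz setting with weight decay regularization

We start with the case in which the method is easiest to see. Here $g(x,z)=\nabla f(x,z)+\lambda x$ with $\lambda>0$, and the generalization error is measured with $f$.

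**Assumption 3.1.** Each $f(\cdot,z)$ is differentiable and $L$-Lipschitz.

**Assumption 3.2.** Each $g(\cdot,z)$ is $M$-Lipschitz.

**Assumption 3.3.** $\sigma_1<\infty$.

These imply $\lambda\le M$, and (2) holds with $m=\lambda/2$ and $b=L^2/(2\lambda)$.

**Theorem 3.1.** *Let Assumptions 3.1–3.3 hold and let $g$ have non-convex dimension at most $D$. For all $t\in\mathbb N$ and $1\le k\le n$,*
$$|\mathbb E\operatorname{gen}(x_t)|\le\frac{\min\{M\eta t,1\}}{\beta n}\;\Gamma_0^{\,C(D+1)}\,\log^C\!\big(2+d+\sigma_1\sqrt{\beta M}\big).$$
*If $k^2\ge(\Gamma_0\log\Gamma)^CM\eta$, the same bound holds for $\varepsilon_{stab}$.*

**Remark 3.2.** Let $\ell(\cdot,z)$ be $L$-Lipschitz and $M_\ell$-smooth, but not necessarily convex. The following models have $D$ independent of $d$.

(i) Let $f(x,z)=\ell(U_zx,z)$, where $U_z\in\mathbb R^{r\times d}$ has operator norm at most one. Take $M=M_\ell+\lambda$, $\alpha=\lambda$ and $A=M_\ell U_z^\top U_z$. Then $D=rM_\ell/\lambda$.

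(ii) Let $f(x,z)=\ell(\Phi(x,z),z)$, where $\Phi(\cdot,z)$ is scalar, $1$-Lipschitz and $M_\Phi$-smooth, with $3LM_\Phi\le\lambda$. Put $v=x-y$ and $u=\langle\nabla\Phi(y),v\rangle$. Then
$$|\ell'(\Phi(x))-\ell'(\Phi(y))|\le\min\big\{2L,\,M_\ell|u|+\tfrac12M_\ell M_\Phi\|v\|^2\big\}\le M_\ell|u|+\sqrt{LM_\ell M_\Phi}\,\|v\| .$$
Hence $\langle\nabla f(x)-\nabla f(y),v\rangle\ge-\frac32LM_\Phi\|v\|^2-\frac32M_\ell u^2$. With $M=M_\ell+2\lambda$ and $\alpha=\lambda/2$, this gives $D=3M_\ell/\lambda$.

### 3.1 Methodology

Multiply $x$ by $\sqrt{\beta M/2}$ and $f$ by $\beta/2$. This replaces $(M,\beta,\eta,m,b)$ by $(1,2,M\eta,m/M,\beta b/2)$ and preserves $\Gamma$, $\Gamma_0$ and $D$. **All lemmas and proofs therefore take $M=1$ and $\beta=2$.**

A *run* is a process $x_{s+1}=x_s-\eta g_s(x_s)+\sqrt\eta\,\xi_{s+1}$ with deterministic $x_0$, where each $g_s$ is a convex combination of fields $g(\cdot,z)$. The sequence $(g_s)$ may be random but is independent of the noise. Below, $P$ is the kernel of any run with i.i.d. fields. In this section we set $\Theta=\Gamma_0\log\Gamma$ and $G(x)=2L$, so that $\|g(x,z)-g(x,\hat z)\|\le G(x)$.

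The first two lemmas are of a standard type and are proved in Appendix A.

**Lemma 3.3.** *Every run satisfies, for $r\ge0$ and $p\ge1$,*
$$\mathbb P\big(\|x_s\|^2>e^{-m\eta s/2}\|x_0\|^2+2\Gamma+r\big)\le e^{-mr/4},\qquad\|V(x_s)\|_p\le e^{-m\eta s/2}V(x_0)+Cp\Gamma .$$

**Lemma 3.4.** *There is $\Lambda\in[\log\Gamma,\Theta^C]$, depending only on the parameters, such that*
$$[P^su]\le\min\big\{\Gamma^C,\;e^\Lambda\exp(-\eta se^{-\Lambda})\big\}\,[u].$$

Thus $\Lambda$ plays the role of the logarithm of the mixing time. Set $R^2=1+2\Gamma+24\Lambda^2/m$, so that $R\le\Gamma^C$. The next lemma, proved in Appendix B, is the only place where $D$ enters.

**Lemma 3.5.** *There are integers $\tau$ and $N$, depending only on the parameters, with $1\le\eta\tau\le\Theta^C$ and $N\le\Gamma_0^{C(D+1)}$, and a probability measure $Q$, such that*
$$P^\tau(x,E)\le NQ(E)+\tfrac18\qquad\text{for all }\|x\|\le R\text{ and all Borel sets }E .$$

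This is a form of Doeblin's condition. It does not imply mixing, but it limits sensitivity.

**Proposition 3.6.** *Let $K$ be a Markov kernel on $\mathbb R^d$ with $K(x,E)\le NQ(E)+\frac18$ for all $x$ and $E$, where $N\in\mathbb N$ and $Q$ is a probability measure. Let $K_1,\dots,K_n$ be Markov kernels such that*
$$K_i\le(1+a/n)K\quad\text{and}\quad\sum_i|K_i-K|\le aK .$$
*Then, for every $J\ge1$,*
$$\sum_{i=1}^n\|K_i^J-K^J\|\le CaN^{10}\log^6(2J).$$

The proof is in Appendix C. For one perturbation of the stationary law of a finite chain, bounds free of the mixing time go back to O'Cinneide [14]; see also [15]. Proposition 3.6 treats finite times and continuous state spaces, and it controls $n$ perturbations at once.

For large batches we interpolate between two data sets. Suppose they differ in entry $n$, and give that entry the field $(1-\theta)g(\cdot,z_n)+\theta g(\cdot,\hat z_n)$. Let $\zeta(x,y)$ be the $\theta$-derivative of the logarithm of the transition density. With $\Delta=g(\cdot,\hat z_n)-g(\cdot,z_n)$,
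$$\zeta(x_0,x_1)=-\sqrt\eta\;\mathbb E\big[k^{-1}\mathbf 1_{n\in B_1}\langle\Delta(x_0),\xi_1\rangle\,\big|\,x_1\big].\tag{3}$$
The variables $\zeta_s=\zeta(x_s,x_{s+1})$ are martingale differences. Appendix A proves the following estimate.

**Lemma 3.7.** *For $p\ge2$, $\ \|\zeta(x_0,x_1)\|_p\le Cn^{-1}\sqrt{p\eta}\,G(x_0)\exp\big(p\eta G(x_0)^2/k^2\big)$.*

**Proof of Theorem 3.1.** Condition on $x_0$ and put $p=3\Lambda$ and $\bar G=\sup_{\|x\|\le R}G(x)\le\Theta^C$. Let $\phi$ be a loss $f(\cdot,z)$ or a difference of two losses. By (2), $[\phi]\le\Gamma^C$.

Every run stays within $L/\lambda$ of the Gaussian process $w_{s+1}=(1-\lambda\eta)w_s+\sqrt\eta\,\xi_{s+1}$, $w_0=x_0$, whose covariance is at most $I/\lambda$. Subtract the constant $\mathbb E\phi(w_t)$ from $\phi$. Gaussian concentration and $L^2/\lambda=2b$ then give
$$\|\phi(x_t)\|_p\le W\quad\text{for every run from }x_0,\qquad W=\Theta^C.\tag{4}$$
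Let $\bar\phi$ be $\phi$ clipped to $[-eW,eW]$.

*Splitting time.* Set
$$s_*=\Big\lceil\frac{2\log V(x_0)}{m\eta}\Big\rceil,\qquad J=\min\Big\{\lceil e^{2\Lambda}\rceil,\Big\lfloor\frac{(t-s_*)_+}\tau\Big\rfloor\Big\},$$
and $s_2=t-J\tau$, $s_1=\min\{s_2,s_*+\tau\}$. Call a step $s$ *early* if $s<s_1$, *middle* if $s_1\le s<s_2$, and *late* otherwise. We use the following facts.

- We have $\eta s_1\le\Theta^C(1+\log V(x_0))$ and $J\le e^p$.
- If middle steps exist, then $\eta(t-s_2)\ge e^{2\Lambda}$.
- Middle and late steps have $s\ge s_*$. For such $s$, Lemma 3.3 gives $\|V(x_s)\|_4\le C\Gamma$ and $\mathbb P(\|x_s\|>R)\le e^{-6\Lambda^2}$.
- Since $\Lambda\ge\log\Gamma$, every quantity of the form $\Gamma^Ce^{2\Lambda}\exp(-e^\Lambda)$ or $\Gamma^Ce^{2\Lambda-\Lambda^2}$ is bounded by a universal constant.

When discussing late steps we assume $J\ge1$. Put $K=P^\tau$ and $X_j=x_{s_2+j\tau}$. For every run,
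$$\mathbb P\big(\|X_j\|>R\text{ for some }j<J\big)\le1/J.\tag{5}$$
A bar on a kernel denotes the truncation $\bar K(x,\cdot)=K(x\mathbf 1_{\|x\|\le R},\cdot)$. By Lemma 3.5, $\bar K$ satisfies the condition of Proposition 3.6.

*Case 1: $k^2<\Lambda\eta\bar G^2$.* Here $k/\eta\le k\tau\le\Theta^C$. If $n<2k\tau$, then (4) gives $\varepsilon_{stab}\le2W\le\Theta^CW/n$. So assume $n\ge2k\tau$.

Let $P_i$ and $P_i^+$ be the kernel $P$ conditioned on $i\notin B$ and on $i\in B$. We apply (1), with $x^{(i)}$ generated by $P_i$. Telescoping gives
$$(P_i^t-P^t)\phi_i=\frac kn\sum_{s<t}P_i^s(P_i-P_i^+)P^{t-1-s}\phi_i .$$
At $x_0$, the early terms total at most $2s_1kW/n$ by (4). By Lemma 3.4, the middle terms total at most
$$\frac kn\,\Gamma^Ce^\Lambda\sum_{j\ge e^{2\Lambda}/\eta}\exp(-\eta je^{-\Lambda})\le\frac Cn .$$

For the late terms, let $K_i=P_i^\tau$ and $\mu_i=\delta_{x_0}P_i^{s_2}$. Let $\pi\le k\tau/n\le\frac12$ be the probability that $i$ is used during $\tau$ steps, and let $K_i^+$ be $K$ conditioned on this event. Then $K=(1-\pi)K_i+\pi K_i^+$, and the late terms sum to
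$$\mu_i(K_i^J-K^J)\phi_i=\pi\sum_{j<J}\mu_iK_i^j(K_i-K_i^+)K^{J-1-j}\phi_i .$$
The sum consists of $2J$ expectations along runs. In each, replacing $\phi_i$ by $\bar\phi_i$ costs at most $We^{1-p}\le eW/J$. Truncating all block kernels then costs at most $2eW/J$, by (5). The late terms therefore equal $\mu_i(\bar K_i^J-\bar K^J)\bar\phi_i$ up to an error $C\pi W$.

At most $k\tau$ indices are used in a block, so $\sum_i\pi K_i^+\le k\tau K$. Also $K_i\le(1+2\pi)K$ and $|K_i-K|\le2\pi K+\pi K_i^+$. These inequalities survive truncation, so Proposition 3.6 applies with $a=3k\tau$. Averaging over $i$ gives
$$|\mathbb E\operatorname{gen}(x_t)|\le\Theta^CN^{10}W\,(1+\log V(x_0))/n.\tag{6}$$

*Case 2: $k^2\ge\Lambda\eta\bar G^2$.* Differentiating the path density and applying Fubini's theorem gives
$$\mathbb E\phi(\hat x_t)-\mathbb E\phi(x_t)=\int_0^1\sum_{s<t}\mathbb E_\theta[\zeta_s\phi(x_t)]\,d\theta .$$
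Fix $\theta$ and let $P$ be the corresponding kernel. The exponential in Lemma 3.7 is at most $e^3$. By orthogonality and Cauchy–Schwarz, the early terms total at most $C\sqrt{\eta s_1}\,\bar GW/n$.

Cut the middle steps into windows of $\lceil1/\eta\rceil$ steps, counting back from $s_2$. In a window $[s',s'')$ we may replace $\phi(x_t)$ by $u(x_{s''})-u(0)$, where $u=P^{t-s''}\phi$. The window then contributes at most $\Gamma^C[u]/n$. By Lemma 3.4, these contributions total at most $C/n$.

By the Markov property, the late terms equal $\mathbb E[\phi(X_J)\sum_{j<J}\chi(X_j,X_{j+1})]$. Here $\chi(x,y)$ is the conditional mean of the sum of the $\zeta_s$ over a block with endpoints $x,y$. Under $K(x,\cdot)$ it has mean zero. Burkholder's inequality, in the form $\|\sum\zeta_s\|_p\le p(\sum\|\zeta_s\|_p^2)^{1/2}$, bounds its $L^p$ norm by $\varsigma=\Theta^C/n$ for every $x$.

Clip $\chi$ to $[-e\varsigma,e\varsigma]$ and subtract the conditional mean. The result $\bar\chi$ satisfies $|\bar\chi|\le2e\varsigma$. Since $J\le e^p$,
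$$\Big\|\sum_j(\chi-\bar\chi)\Big\|_2\le\sqrt J\,\varsigma e^{1-p/2}\le e\varsigma,\qquad\Big\|\sum_j\bar\chi\Big\|_2\le\sqrt J\,\varsigma,\qquad\|(\phi-\bar\phi)(X_J)\|_2\le\frac{eW}{\sqrt J}.$$
So passing to $\bar\chi$ and $\bar\phi$ costs $C\varsigma W$. By (5), truncating $K$ and the first argument of $\bar\chi$ costs another $C\varsigma W$.

What remains is the derivative at $\epsilon=0$ of the mean of $\bar\phi$ after $J$ steps of the Markov kernel $(1+\epsilon\bar\chi)\bar K$. Proposition 3.6, with one perturbation and $a=2e\varsigma\epsilon$, bounds it by $C\varsigma WN^{10}\Lambda^6$. Hence the right side of (6) bounds $\varepsilon_{stab}$ in this case.

*Short times.* Suppose $\eta t\le1$, and give the runs on two neighbouring data sets the same batches and noise. Then
$$\|x_t-\hat x_t\|\le(1+\eta)^t\sum_{s<t}\frac\eta k\mathbf 1_{n\in B_{s+1}}G(x_s),\tag{7}$$
so $\varepsilon_{stab}\le2eL^2\eta t/n\le C\Gamma_0\eta t/n$.

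To finish, integrate (6) using $\mathbb E\log V(x_0)\le2\log(1+\sigma_1)$, note that $\Gamma\le d\,\Gamma_0$, and undo the scaling. ∎

## 4 The dissipative setting

We now take $g=\nabla f$ and adopt the assumptions of [5, Theorem 4.1] on the loss and the initial law.

**Assumption 4.1.** $\langle\nabla f(x,z),x\rangle\ge m\|x\|^2-b$ for all $x,z$.

**Assumption 4.2.** Each $\nabla f(\cdot,z)$ is $M$-Lipschitz.

**Assumption 4.3.** $\sigma_4<\infty$.

Each $f(\cdot,z)$ is then coercive and has a critical point of norm at most $\sqrt{b/m}$. This gives (2).

**Theorem 4.1.** *Let Assumptions 4.1–4.3 hold and let $\nabla f$ have non-convex dimension at most $D$; the value $D=2d$ is always allowed. For all $t\in\mathbb N$ and $1\le k\le n$,*
$$|\mathbb E\operatorname{gen}(x_t)|\le\frac{\min\{M\eta t,1\}}{\beta n}\,\big(1+\beta^2M^2\sigma_4\big)\,\Gamma^{\,C(D+1)} .$$
*If $k^2\ge\Gamma^CM\eta$, the same bound holds for $\varepsilon_{stab}$.*

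The next theorem covers non-smooth losses, with $g$ for instance a choice of subgradient.

**Theorem 4.2.** *Assume only (2) and $\sigma_4<\infty$. For all $t\in\mathbb N$ and $1\le k\le n$,*
$$|\mathbb E\operatorname{gen}(x_t)|\le\frac{1+\beta^2M^2\sigma_4}{\beta n}\;\Gamma^{\,Cd}.$$

**Remark 4.3.** The dependence of Theorem 4.1 on $n$, $\eta$, $k$ and $t$ is optimal. For $f(x,z)=(x-z)^2/2$ and $z$ uniform on $\{\pm1\}$, one has $\mathbb E\operatorname{gen}(x_t)=(1-(1-\eta)^t)/n$.

**Remark 4.4.** Theorem 4.1 cannot be obtained from uniform stability. Take $d=k=1$, $x_0=1$ and $\eta=1/50$. Let $f(x,1)=(x+1)^2/2$. Let $f(x,0)$ equal $(|x|-1)^2/2$ for $|x|\ge\frac12$ and $\frac14-\frac{x^2}2$ otherwise. Then $M=1$ and $m=b=\frac12$.

Set $\beta=\log^2n$ and $t=n^{121}$. With probability $1-o(1)$, all noise increments are at most $\eta/4$ in size. On this event the run on $(0,\dots,0)$ stays in $[\frac12,\frac32]$. The run on $(0,\dots,0,1)$ stays in $[-\frac32,\frac32]$, and with probability $1-o(1)$ it uses the last example 120 times in a row at some point. This brings it into $[-\frac32,-\frac12]$, which it never leaves.

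Testing with $f(\cdot,1)$, and using Lemma 3.3 on the exceptional event, gives $\varepsilon_{stab}\ge1-o(1)$. Yet Theorem 4.1 gives $|\mathbb E\operatorname{gen}(x_t)|=O(\log^Cn/n)$ for every data distribution.

### 4.1 Methodology

The argument of Section 3.1 carries over with different parameters.

**Lemma 4.5.** *Under (2), Lemmas 3.3, 3.4, 3.5 and 3.7 hold with $\Theta=\Gamma$, $G(x)=2(\|x\|+\sqrt{b/m})$ and $N\le\Gamma^{Cd}$. Under the assumptions of Theorem 4.1, one may take $N\le\Gamma^{C(D+1)}$.*

Appendices A and B prove these versions together with the earlier ones. The new difficulty is that $G$ is unbounded, so Lemma 3.7 is of no use far from the origin. Appendix D handles this and completes both proofs.

## 5 Conclusion

SGLD generalizes at the rate $1/n$ at all times, and the exponential cost of non-convexity can be confined to $D$. For bounded $D$, the bounds are informative at sample sizes polynomial in $d$ and $\beta$, however slowly the algorithm mixes.

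The results have limitations. The universal exponents are large and have not been optimized. The value of $D$ grows as the regularization weakens, and when $D$ is of order $d$ the bound is still exponential in the dimension. We have not proved that exponential dependence on $D$ is necessary. Finally, the proof needs a constant learning rate, and we have not treated the continuous-time variant of [5].

## A Moment, mixing and score estimates

We repeatedly use the chain rule for relative entropy in the following form. If independent standard Gaussians are shifted by predictable vectors $h_s$, the relative entropy of the shifted sequence with respect to the unshifted one is at most $\frac12\sum_s\mathbb E\|h_s\|^2$. We call this the *cost* of the shift.

**Proof of Lemma 3.3.** By (2), $\|x-\eta g_s(x)\|^2\le(1-m\eta)\|x\|^2+3\eta b$. With $c=m/4$,
$$\mathbb Ee^{c\|v+\sqrt\eta\xi\|^2}=(1-2c\eta)^{-d/2}e^{c\|v\|^2/(1-2c\eta)} .$$
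By Jensen's inequality, $u_s=c^{-1}\log\mathbb Ee^{c\|x_s\|^2}$ therefore satisfies $u_{s+1}\le(1-m\eta/2)u_s+\eta(4b+2d)$. Hence $u_s\le e^{-m\eta s/2}\|x_0\|^2+2\Gamma$. Markov's inequality gives the tail bound, and integrating the tail gives the moments. ∎

**Proof of Lemma 3.4.** Lemma 3.3 gives $[P^su]\le C\Gamma[u]$. For the decay we follow the proof of Harris' theorem in [16].

Take $l=\lceil C\log\Gamma/(m\eta)\rceil$, with the constant large enough that $P^{2l}V\le V/2+c_0$, where $1\le c_0\le C\Gamma$, and that $(1-2m\eta)^l\|x\|\le1$ whenever $V(x)\le8c_0$. For such an $x$, let $w_0=0$, $w_{s+1}=(1-2m\eta)w_s+\sqrt\eta\,\xi_{s+1}$, and
$$y_s=w_s+\min\{1,2-s/l\}(1-2m\eta)^sx .$$
Then $y_0=x$, and the law $\gamma$ of $y_{2l}$ does not depend on $x$. The chain rule, applied given the fields, and convexity yield
$$\mathrm{KL}\big(\gamma\,\|\,P^{2l}(x,\cdot)\big)\le\frac1{\eta l}+\eta\sum_{s<2l}\mathbb E\|g_s(y_s)-2my_s\|^2\le\Theta^C=:h .$$
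Indeed, each expectation is at most $L^2=4mb$ in the Lipschitz setting, and at most $C\Gamma$ under (2).

By data processing, $\gamma(E)\ge\frac12$ implies $P^{2l}(x,E)\ge\epsilon:=e^{-2h}/4$. Every set or its complement has $\gamma$-measure at least $\frac12$. So the laws from any two such starting points can be coupled to agree with probability at least $\epsilon$.

Put $\delta=\epsilon/(4c_0)$, $v=V(x)+V(y)$ and $\mathsf d(x,y)=\mathbf 1_{x\ne y}(1+\delta v)$. Couple $P^{2l}(x,\cdot)$ and $P^{2l}(y,\cdot)$ maximally. The mean of $\mathsf d$ is at most $1-\epsilon/2+\delta v/2$ if $v\le8c_0$, and at most $1+3\delta v/4$ otherwise. Both are at most $(1-\epsilon/6)(1+\delta v)$. Since $\delta v\le1+\delta v\le v$,
$$[P^su]\le C\Gamma\delta^{-1}(1-\epsilon/6)^{\lfloor s/2l\rfloor}[u].$$
It suffices to take $\Lambda=C(h+\log\Gamma)$. ∎

**Proof of Lemma 3.7.** This is a subsampled Gaussian computation, similar to those in [3, 17]. If $k>n/2$, apply Jensen's inequality to (3).

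Otherwise write $B_1=B'\cup\{I\}$, with $B'$ a uniform $(k-1)$-subset and $I$ uniform on the remaining $n'\ge n/2$ indices. Given $B_1$, the index $I$ is uniform on $B_1$. We may therefore replace $k^{-1}\mathbf 1_{n\in B_1}$ by $\mathbf 1_{I=n}$ in (3). By Jensen's inequality we may also condition on $B'$, and only $B'\not\ni n$ contributes.

Let $\gamma_i$ be the Gaussian density of $x_1$ given $I=i$, and let $\bar\gamma$ be the average of these densities. By convexity of $u\mapsto u^{1-p}$, the $p$-th moment to be bounded is
$$\Big(\frac{\sqrt\eta}{n'}\Big)^p\mathbb E_{I=n}\Big[\Big(\frac{\gamma_n}{\bar\gamma}\Big)^{p-1}|\langle\Delta,\xi_1\rangle|^p\Big]\le\Big(\frac{\sqrt\eta}{n'}\Big)^p\max_i\mathbb E_{I=n}\Big[\Big(\frac{\gamma_n}{\gamma_i}\Big)^{p-1}|\langle\Delta,\xi_1\rangle|^p\Big].$$
On $\{I=n\}$ we have $\gamma_n/\gamma_i=\exp(\langle\xi_1,\delta_i\rangle+\|\delta_i\|^2/2)$, with $\|\delta_i\|\le\sqrt\eta\,G(x_0)/k$. By Cauchy–Schwarz, the last expectation is at most $e^{p^2\|\delta_i\|^2}(\sqrt{2p}\,G(x_0))^p$. ∎

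## B Doeblin's condition

**Proof of Lemma 3.5.** It suffices to find $Q$ with $\mathrm{KL}(P^\tau(x,\cdot)\|Q)\le h$ for $\|x\|\le R$. The positive part of the log-density then has mean at most $h+1$, and Markov's inequality gives the claim with $N=\lceil e^{8(h+1)}\rceil$.

*Smooth fields.* We adapt the feedback control of determining modes used in asymptotic couplings [18], and finish with a coupling by change of measure as in [19].

Let $A_s(y)$ be the convex combination of the $A(y,z)$ with the same weights as $g_s$. The pair $(g_s,A_s)$ satisfies Definition 2.1. Let $Q$ be the law of $y_\tau$, where $y_0=0$ and
$$y_{s+1}=y_s-\eta g_s(y_s)+\sqrt\eta\,\xi'_{s+1}+2a_s\sqrt\eta\,A_s(y_s)^{1/2}\xi''_{s+1}.$$
Here $\xi',\xi''$ are independent standard Gaussians, and the numbers $a_s$ vanish outside Phase 2 below. They do not depend on $x$, so neither does $Q$.

Let $(x_s)$ be the run from $x$ with the same fields, and take $\xi'=\xi$ before any shift. We shift $\xi'$ and $\xi''$ so that $y_\tau=x_\tau$. By data processing, the total cost bounds $\mathrm{KL}(P^\tau(x,\cdot)\|Q)$. Write $v_s=x_s-y_s$ and $\delta_s=g_s(x_s)-g_s(y_s)$, and restart the index $s$ in each phase.

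*Phase 1.* In the Lipschitz setting, make $\lceil\log R/(\lambda\eta)\rceil$ steps with no shift. Since $\|v_{s+1}\|\le(1-\lambda\eta)\|v_s\|+2L\eta$, we reach $\|v\|\le1+2L/\lambda\le r:=3\Gamma_0$. In the dissipative setting, skip this phase and put $r=R$.

*Phase 2.* Make $\tau_2=\lceil2\log r/(\alpha\eta)\rceil$ steps with $a_s^2=r^2(1-\alpha\eta)^{s+1}$, shifting $\xi''_{s+1}$ by $\sqrt\eta\,A_s^{1/2}v_s/a_s$. Step $s$ costs $c_s=\eta\,\mathbb E\langle v_s,A_sv_s\rangle/(2a_s^2)$. In terms of the unshifted noise,
$$v_{s+1}=v_s-\eta(\delta_s+2A_sv_s)-2a_s\sqrt\eta\,A_s^{1/2}\xi''_{s+1}.$$
We have $\|\delta_s+2A_sv_s\|\le5\|v_s\|$ and $25\eta\le\alpha$. Definition 2.1 thus gives
$$\mathbb E\|v_{s+1}\|^2\le(1-\alpha\eta)\mathbb E\|v_s\|^2-2\eta\,\mathbb E\langle v_s,A_sv_s\rangle+4a_s^2\eta\alpha D .$$
Divide by $a_s^2$ and sum over $s$. The sum telescopes, and $a_{\tau_2-1}\le1$, so
$$\mathbb E\|v_{\tau_2}\|^2+4\sum_sc_s\le1+4\alpha\eta\tau_2D\le C(D+1)\log r .$$

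*Phase 3.* Make $\tau_3=\lceil1/\eta\rceil$ steps. When $j$ steps remain, shift $\xi'_{s+1}$ by $(v_s-\eta\delta_s)/(j\sqrt\eta)$. Then $v_{s+1}=(1-1/j)(v_s-\eta\delta_s)$, so the final difference is zero. By induction, each shift has norm at most $(1+\eta)^{\tau_3}\|v_0\|/(\tau_3\sqrt\eta)$. This phase therefore costs at most $C\,\mathbb E\|v_0\|^2\le C(D+1)\log r$.

Altogether $h\le C(D+1)\log r$ and $1\le\eta\tau\le Cm^{-1}\log\Gamma$, as required.

*Fields satisfying only (2).* Put $l=\lceil1/(\eta R^2)\rceil$ and $\tau=\lceil1/\eta\rceil\ge l$. Condition on the fields, and let $\gamma=\mathcal N(x-\eta g_0(x),\eta lI)$. By the chain rule and Lemma 3.3,
$$\mathrm{KL}(\operatorname{law}(x_l)\|\gamma)\le\frac\eta2\sum_{s=1}^{l-1}\mathbb E\|g_s(x_s)\|^2\le C .$$
For $Q_0=\mathcal N(0,R^2I)$ we have $\log\frac{d\gamma}{dQ_0}(y)\le2d\log R+\|y\|^2/(2R^2)$. By convexity, $\mathrm{KL}(P^l(x,\cdot)\|Q_0)\le Cd\log\Gamma$. Take $Q=Q_0P^{\tau-l}$. ∎

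## C Proof of Proposition 3.6

Write $H_i=K_i-K$. The positive part of $H_i(x,\cdot)$ has mass at most $a/n$, so $\|H_i\|\le2a/n$. We may therefore assume $J\ge2$. Functions in this appendix are bounded and may be complex.

### C.1 Reduction to nearly finite rank

The kernel $K_\flat=K\wedge NQ$ satisfies $\|K-K_\flat\|\le\frac18$. For each $x$, its density with respect to $Q$ has squared $L^2(Q)$ norm at most $N$. So $K_\flat$ maps $L^2(Q)$ to bounded functions with norm at most $\sqrt N$, and its Hilbert–Schmidt norm on $L^2(Q)$ is at most $\sqrt N$.

In $K_\flat^2$, truncate the singular value expansion of the right factor after $16N^2$ terms. This changes $K_\flat^2$ by at most $\frac14$ in norm. Hence $K^2=F_0+T$, with $\operatorname{rank}F_0\le16N^2$ and $\|T\|\le\frac12$. By telescoping, $K^{2j}-T^j$ has rank at most $16N^2j$. So for $l=2\lceil2\log_2J\rceil$, the kernel $K^l$ is within $J^{-2}$ of an operator of rank at most $r=CN^2\log J$.

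If $al/n>1/12$, the trivial bound $2n\le24al$ suffices. Otherwise, telescoping shows that $K^l$ and the $K_i^l$ satisfy the hypotheses with $3al$ in place of $a$. The last $J\bmod l$ steps contribute at most $2al$ to the sum.

After renaming, we may thus assume that $a/n\le\frac14$ and that $\|K-F\|\le J^{-2}$ for some $F$ of rank at most $r$. It remains to prove
$$\sum_i\|K_i^j-K^j\|\le Car^2N^6\log^3J\qquad(j\le J).\tag{8}$$

Each $\tilde K\in\{K,K_1,\dots,K_n\}$ now satisfies $\tilde K\le\frac54K$. If $\mu\tilde K(E)\ge\frac12$ for a probability measure $\mu$, then $Q(E)\ge1/(4N)$. This gives the following property.

**(Packing)** *There are at most $4N$ disjoint sets $E_j$ such that $\mu_j\tilde K(E_j)\ge\frac12$ for some probability measures $\mu_j$.*

### C.2 The resolvent is large only near roots of unity

This step is an analogue of the restrictions on eigenvalues of finite stochastic matrices in [20]. For $\vartheta\in[0,1]$, put $\omega=e^{2\pi\mathrm i\vartheta}$ and $w=(1-1/J)\omega$. Write $\langle\cdot\rangle$ for the distance to $\mathbb Z$, and define
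$$\rho=\rho(\vartheta)=\min\Big\{J,\ \max_{1\le q\le100N}\frac{256N^2}{\langle q\vartheta\rangle}\Big\}.$$
Then $\rho\ge1$, and summing over $q$ gives $\int_0^1\rho\,d\vartheta\le CN^3\log J$.

We claim that $\tilde\rho:=\|(I-w\tilde K)^{-1}\|\le\rho$. Clearly $\tilde\rho\le J$, and we may assume that $j_0=\lfloor\tilde\rho/(256N^2)\rfloor\ge1$. Dirichlet's theorem gives coprime $q',q$ with $1\le q\le j_0$ and
$$|q\vartheta-q'|\le1/(j_0+1)\le256N^2/\tilde\rho .$$
It suffices to exclude $q>100N$.

Choose $u$ with $\|u\|_\infty=1$ and $\|u-w\tilde Ku\|_\infty\le2/\tilde\rho$. Then $\|u-\omega^j\tilde K^ju\|_\infty\le3j/\tilde\rho$. After multiplying $u$ by a unit scalar, some $x$ has $u(x)\ge1-1/\tilde\rho$. For the $\tilde K$-chain $(Y_j)$ started at $x$ and for $j\ge1$,
$$\mathbb E|u(Y_j)-\omega^{-j}|^2\le2-2\operatorname{Re}\big(\omega^j\tilde K^ju(x)\big)\le8j/\tilde\rho .$$
So for $1\le j\le q$, the set $E_j=\{|u-\omega^{-j}|\le1/(4N)\}$ contains $Y_j$ with probability at least $\frac12$.

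For these $j$ we have $|j\vartheta-jq'/q|\le1/q$, and $jq'/q$ runs through all multiples of $1/q$ modulo one. If $q>100N$, each $5N$-th root of unity is therefore within $3\pi/q<1/(10N)$ of some $\omega^{-j}$. The roots are at least $4/(5N)$ apart, so $5N$ of the sets $E_j$ are disjoint. This contradicts (Packing) and proves the claim.

### C.3 One-step fluctuations

Fix $\vartheta$, and write $\mathcal R=(I-wK)^{-1}$ and $\mathcal R_i=(I-wK_i)^{-1}$. Let $\mathcal M$ be the set of nonnegative measures $\nu$ with $\nu(\mathbb R^d)\le\rho$ and $|\nu K-\nu|(\mathbb R^d)\le2$.

The set $\mathcal M$ contains all probability measures and is preserved by $K$. It also contains $\nu=|\delta_x\mathcal R|$, because $\nu\le\delta_x+\nu K$. Hence the norm $\|\psi\|_*=\sup_{\nu\in\mathcal M}\nu|\psi|$ satisfies
$$\|\psi\|_\infty\le\|\psi\|_*\le\rho\|\psi\|_\infty,\qquad\big\|K|\psi|\big\|_*\le\|\psi\|_*,\qquad\|\mathcal R\psi\|_\infty\le\|\psi\|_* .\tag{9}$$

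Let $v_u(x)=\int|u(y)-Ku(x)|\,K(x,dy)$. We show that
$$\|v_{\mathcal R\psi}\|_*\le CN^3\log J\qquad\text{whenever }\|\psi\|_*\le1.\tag{10}$$
The argument is a discrete form of Tanaka's formula. It is related to Sonin's bounds on level crossings of martingales with finitely many values [21].

Let $u=\mathcal R\psi$ and $\nu\in\mathcal M$. Then $\|u\|_\infty\le1$ and $\nu|u-\omega Ku|\le1+\rho/J\le2$. Fix $c\in\{1,\mathrm i\}$ and put $U_j=\operatorname{Re}(c\,\omega^{-j}u)$, so that $\nu|KU_j-U_{j+1}|\le2$. For a level $y\in\mathbb R$, define
$$\mathcal L_j(y)=\nu\big(K|U_j-y|-|KU_j-y|\big).$$
The integrand is nonnegative by Jensen's inequality. The function $|U_j-y|$ is within $1$ of a constant, so $(\nu K-\nu)|U_j-y|\le2$. Therefore
$$\mathcal L_j(y)\le\nu|U_j-y|-\nu|U_{j+1}-y|+4 .$$
Choose $q\le100N$ with $\rho\langle q\vartheta\rangle\le256N^2$ and sum over $0\le j<q$. This gives
$$\mathcal L_0(y)\le\rho|\omega^q-1|+4q\le CN^2 .$$

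Now let $v=v_{U_0}\le2$ and, for $s>0$, let $O_s=\{s<v\le2s\}$. For $x\in O_s$, the measure $K(x,\cdot)$ gives mass at least $\frac12$ to $\{|U_0-KU_0(x)|\le4s\}$. By (Packing), $KU_0$ takes at most $4N$ values on $O_s$ that are pairwise more than $8s$ apart. So there is a set of at most $128N$ levels such that every $x\in O_s$ has $|KU_0(x)-y|\le s/4$ for one of them. For that level,
$$K|U_0-y|(x)-|KU_0(x)-y|\ge v(x)-s/2\ge v(x)/2 .$$
Hence $\nu(v\mathbf 1_{O_s})\le2\sum_y\mathcal L_0(y)\le CN^3$.

Sum over the $O(\log J)$ dyadic scales that cover $(1/J,2]$. The set $\{v\le1/J\}$ contributes at most $\rho/J\le1$. Adding the bounds for the two values of $c$ proves (10).

### C.4 The total sensitivity

Define $\gamma_i=\sup\{\|H_iK\mathcal R\psi\|_*:\|\psi\|_*\le1\}$. We show that
$$\sum_i\gamma_i\le Car^2N^3\log J.\tag{11}$$
Bounding a sum of sensitivities by a dimension is an idea from sensitivity sampling [23].

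We use barycentric spanners [22]. Suppose that vectors $b_1,\dots,b_n$ in a normed space lie within $\delta$ of a subspace of dimension at most $r$. Then there is $I\subset[n]$ with $|I|\le r$ such that
$$b_i=\sum_{j\in I}c_{ij}b_j+e_i,\qquad|c_{ij}|\le1,\qquad\|e_i\|\le(r+1)\delta .$$
To see this, choose among the approximating vectors a basis of their span with maximal volume, and apply Cramer's rule.

Take any $\nu_i\in\mathcal M$ and $\psi_i$ with $\|\psi_i\|_*\le1$, and put $u_i=K\mathcal R\psi_i=\mathcal RK\psi_i$. Each $u_i$ has $\|u_i\|_\infty\le1$ and lies within $J^{-2}$ of the range of $F$. As a functional on bounded functions, each $\nu_i$ lies within $2+\rho J^{-2}\le3$ of the range of the adjoint of $F$. Choose spanners $I$ for $(\nu_i)$ and $I'$ for $(u_i)$. Then
$$\nu_i|H_iu_i|\le\sum_{j\in I}\sum_{j'\in I'}\nu_j|H_iu_{j'}|+Cr^2\|H_i\| .$$
Each $H_i$ annihilates constants and $\sum_i|H_i|\le aK$, so $\sum_i|H_iu|\le av_u$ pointwise. Summing over $i$ and applying (10) to $K\psi_{j'}$ proves (11).

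### C.5 Conclusion of the proof

Let $\|\phi\|_\infty\le1$, $u=\mathcal R_i\phi$ and $h=H_iu$. The identity $u=\phi+wKu+wh$ gives
$$u=\mathcal R(\phi+wh),\qquad h=h_0+wH_ih,\qquad h_0:=H_i\phi+wH_iK\mathcal R(\phi+wh).$$
Since $|H_i|\le K$ and $\|H_i\|\le\frac12$, (9) yields $\|H_i^jh_0\|_*\le\min\{1,J2^{-j}\}\|h_0\|_*$. Summing the Neumann series,
$$\|h\|_*\le C_1\log J\,\big(\rho a/n+\gamma_i\rho+\gamma_i\|h\|_*\big)$$
for a universal $C_1$.

If $C_1\gamma_i\log J\le\frac12$, absorb the last term and use $\|u-\mathcal R\phi\|_\infty\le\|h\|_*$. Otherwise use $\|\mathcal R_i-\mathcal R\|\le2\rho$, from Section C.2. In both cases,
$$\|\mathcal R_i-\mathcal R\|\le C\rho\,(a/n+\gamma_i)\log J .$$
By (11), $\sum_i\|\mathcal R_i-\mathcal R\|\le C\rho\,ar^2N^3\log^2J$ for every $\vartheta$. Finally,
$$K_i^j-K^j=\int_0^1w^{-j}(\mathcal R_i-\mathcal R)\,d\vartheta ,$$
and $|w|^{-j}\le4$ for $j\le J$. The bound on $\int_0^1\rho\,d\vartheta$ gives (8). ∎

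## D Proof of Theorems 4.1 and 4.2

We follow the proof of Theorem 3.1 with the parameters of Lemma 4.5. After subtracting $\phi(0)$, condition (2) and Lemma 3.3 give (4) with $W=\Gamma^CV(x_0)$. Also $\bar G\le4R\le\Gamma^C$. The splitting of time and Case 1 are unchanged, and (6) is at most $\Gamma^CN^{10}V(x_0)^2/n$.

In Case 2 we need one more estimate. Let $E$ be a Borel set and let $I=[s',s'')\subset[0,t)$ be a window of at most $\lceil1/\eta\rceil$ steps. We claim that
$$\Big|\sum_{s\in I}\mathbb E\big[\mathbf 1_E(x_s)\zeta_s\phi(x_t)\big]\Big|\le\frac{\Gamma^C}n\,[P^{t-s''}\phi]\,\max_{s\in I}\|V(x_s)\|_2\,\max_{s\in I}\|(V\mathbf 1_E)(x_s)\|_2 .\tag{12}$$

To prove it, replace $\phi(x_t)$ by $u(x_{s''})$, where $u=P^{t-s''}\phi-P^{t-s''}\phi(0)$. Then $|u|\le2[u]V$. Note that $G^2\le C\Gamma V$, and split $E$ into two parts.

On $\{\eta G^2\le1\}$, Lemma 3.7 bounds the conditional variance of $\zeta_s$ by $C\eta\Gamma V(x_s)/n^2$. Orthogonality, Cauchy–Schwarz and Lemma 3.3 give (12) for this part.

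On $\{\eta G^2>1\}$, use (3) and condition on the batch. Since $\sqrt\eta\,G\le\eta G^2$ there,
$$\big|\mathbb E[\zeta_su(x_{s''})\mid x_s]\big|\le\frac{\sqrt\eta\,G(x_s)}n\,\Gamma^C[u]V(x_s)\le\frac\eta n\,\Gamma^C[u]V(x_s)^2 .$$
Summing over the window proves (12).

We now apply (12) to the three groups of steps.

*Early steps.* There are at most $1+\eta s_1$ windows. In window $j\ge0$, Lemma 3.3 gives $\|V(x_s)\|_2^2\le2e^{-mj}V(x_0)^2+\Gamma^C$. Since $[P^s\phi]\le\Gamma^C$, their total is at most $\Gamma^CV(x_0)^2/n$.

*Middle steps.* Each window contributes at most $\Gamma^C[P^{t-s''}\phi]/n$. As before, the total is at most $C/n$.

*Late steps.* Take $E=\{\|x\|>R\}$. There are at most $\Gamma^Ce^{2\Lambda}$ windows, and $\|(V\mathbf 1_E)(x_s)\|_2\le C\Gamma e^{-3\Lambda^2/2}$. So the terms with $x_s\in E$ total at most $C/n$. The remaining martingale differences $\mathbf 1_{\|x_s\|\le R}\,\zeta_s$ have conditional $L^p$ norm at most $C\sqrt{p\eta}\,\bar G/n$. The argument for late steps in Section 3.1 applies to them unchanged and gives $\Gamma^CN^{10}W/n$.

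In both cases the bound given $x_0$ is therefore $\Gamma^CN^{10}V(x_0)^2/n$. Integrating over $\mu_0$, inserting the two bounds on $N$ and undoing the scaling proves Theorem 4.2, and Theorem 4.1 for $M\eta t\ge1$.

For shorter times in Theorem 4.1, combine (7) with
$$|f(x,z)-f(y,z)|\le\big(\|x\|+\|y\|+\sqrt{b/m}\big)\|x-y\| .$$
Conditioning on the batches and applying Cauchy–Schwarz and Lemma 3.3 gives $\varepsilon_{stab}\le\Gamma^C\,\mathbb EV(x_0)\,\eta t/n$. ∎
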